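\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{propo}{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\D}{\mathcal D}
\newcommand{\Zt}{\widetilde Z}
\newcommand{\ind}{\mathbf 1}
\newcommand{\js}{\mathsf j}
\newcommand{\gen}{\mathrm{gen}}
\newcommand{\Sq}{\mathsf{Sq}}
\newcommand{\KLb}{\mathsf{KL}}
\newcommand{\Row}{\mathsf{Row}}
\newcommand{\avg}[1]{\langle #1\rangle}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\TV}{TV}

\title{A Factor of $\pi$: Exact Asymptotics of\\ Samplewise Evaluated CMI Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
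\maketitle

\begin{abstract}
We determine by how much the disintegrated, samplewise, evaluated conditional mutual information (CMI) bound overestimates the generalization gap of a classifier whose decision boundary moves smoothly with the data.
The square-root form of the bound decays at the same rate as the gap, and the ratio between the two is governed by a universal constant.
For kernel classification rules, the ratio converges to $\pi$, whatever the dimension, the smooth kernel, and the smooth data distribution.
For well-specified logistic regression, the bound is of order $1/n$, and the limiting ratio lies between $\pi$ and $\sqrt2\,\pi$.
Both results follow from a general formula, which also covers gradient descent on smooth neural networks for a fixed number of steps.
For these learners, the binary KL and linear bounds are loose by polynomial factors.
Inverting the binary KL divergence separately for each pair of examples removes this loss and lowers $\pi$ to $\sqrt2+\log(1+\sqrt2)$.
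Finally, we show that plug-in estimates based on a fixed number of training runs cannot reveal these rates.
\end{abstract}

\section{Introduction}

The generalization gap of a learning algorithm can be bounded by the information that its output carries about the training data~\cite{russo,xu}.
Three refinements have made such bounds numerically useful.
One may measure information about a single example at a time~\cite{bu}.
One may draw the training set from a supersample and observe only the predictions or losses on it~\cite{steinke,harutyunyan}.
One may also \emph{disintegrate}, that is, average over the supersample only after the bound has been formed~\cite{negrea,haghifam20}.
Hellstr\"om and Durisi~\cite{hd} combined the three into a family of bounds in terms of the samplewise evaluated CMI (e-CMI).
Its members include a square-root bound, a linear bound, and a binary KL bound.
In their deep learning experiments, the binary KL bound is tighter than the square-root bound.

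In this paper, we ask what these bounds are \emph{equal to} for an ordinary classifier, such as logistic regression on noisy labels, and how their values compare with the true gap.

The available estimates do not settle this question.
For a class of finite VC or Natarajan dimension and $n$ training examples, the square-root bound is $O(\sqrt{\log(n)/n})$~\cite{harutyunyan,hd}.
This estimate passes through the full-sample e-CMI.
Removing the logarithm from that quantity, a problem studied in~\cite{haghifam21,hanneke}, would still leave $n^{-1/2}$, whereas the gap of logistic regression is of order $1/n$~\cite{efron}.
Explicit calculations for real-valued losses suggest that some loss is to be expected.
In mean estimation, hypothesis-based square-root bounds decay as $n^{-1/2}$ while the gap decays as $1/n$~\cite{bu,lu}, and the right rate has been obtained by modifying the bound~\cite{wu,zhou}.
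In high-dimensional convex problems, e-CMI bounds need not vanish at all~\cite{haghifam23,yueksel}.

For the $0/1$-loss, exactly tight bounds are known if one drops the conditioning on the supersample, both for interpolating learners~\cite{wang23a} and more generally~\cite{dong}.
The information in those identities is a function of the average training and population losses themselves.
We do not improve on these identities, and they do not determine the conditional quantities of~\cite{harutyunyan,hd}, which measure what is revealed to an observer who knows the examples.
To the best of our knowledge, neither the rate nor the leading constant of the disintegrated samplewise e-CMI bound has been found for a standard non-interpolating classifier.

\paragraph{Contributions}
Our starting point is that a certain integral of square-root informations equals the average length of a polygon inscribed in a curve of length $\pi/2$ (Lemma~\ref{lem:main}).
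We prove
i)~a nonasymptotic, dimension-free estimate of the square-root bound that is linear in the stability of the decision boundary (Theorem~\ref{thm:stab});
ii)~the exact first-order asymptotics of this bound for a general class of learners (Theorem~\ref{thm:pi});
iii)~its specialization to kernel rules, logistic regression, and gradient descent (Corollaries~\ref{cor:kernel}--\ref{cor:gd}).
For logistic regression, this replaces $O(\sqrt{\log(n)/n})$ by $(C+o(1))/n$ with an explicit $C$.
We then show that the binary KL and linear bounds of~\cite{hd} are polynomially looser (Theorem~\ref{thm:sep}), and we compute the constant for a rowwise binary KL bound that avoids this loss (Theorem~\ref{thm:row}).
Last, we bound from below the plug-in estimate used in experiments (Proposition~\ref{prop:plugin}).

\subsection*{Preliminaries and Notation}
Logarithms are natural.
We write $D(P\,\|\,Q)$ for the KL divergence, $d(p\,\|\,q)$ for its binary version, and $\TV$ for the total variation distance.
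For distributions $P,Q$ on a finite set, with $M=(P+Q)/2$, let
\[
\js(P,Q)=\sqrt{D(P\,\|\,M)+D(Q\,\|\,M)} .
\]
Thus, $\js^2$ is twice the Jensen--Shannon divergence.
The function $\js$ is a metric~\cite{endres}.
For Bernoulli distributions, we write $\js(p,q)$.
We also use the classical variance-stabilizing map $\phi(p)=\arcsin\sqrt p$, which increases from $0$ to $\pi/2$ on $[0,1]$.

\paragraph{CMI Setting}
The supersample $\Zt\in\mathcal Z^{n\times2}$ has independent entries with law $\D$, and its columns are indexed by $0$ and $1$.
An independent uniform vector $S\in\{0,1\}^n$ selects the training examples $\Zt_{i,S_i}$.
Let $\lambda_i=(\lambda_{i,0},\lambda_{i,1})\in\{0,1\}^2$ be the losses of the learned hypothesis on row $i$.
The average training loss is $\hat L=\frac1n\sum_i\E[\lambda_{i,S_i}]$, the average population loss is $L_\D=\frac1n\sum_i\E[\lambda_{i,1-S_i}]$, and $\gen=L_\D-\hat L$.
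The disintegrated samplewise e-CMI, $I_i=I^{\Zt}(\lambda_i;S_i)$, is the mutual information under the conditional law given $\Zt$.
It is a function of $\Zt$ and satisfies
\[
\sqrt{2I_i}=\js\big(P_{\lambda_i|\Zt,S_i=0},\,P_{\lambda_i|\Zt,S_i=1}\big).
\]
We set $B=\frac1n\sum_i\E[I_i]$.
The square-root bound~\cite[Thm.~1]{hd}, which for binary classifiers coincides with the samplewise bound of~\cite{harutyunyan}, states that
\begin{equation}\label{eq:sq}
|\gen|\le\Sq:=\frac1n\sum_{i=1}^n\E\big[\sqrt{2I_i}\big].
\end{equation}

\section{The Value of the Square-Root Bound}\label{sec:main}
This section contains the general results.
All proofs are deferred to Appendix~\ref{app:proofs}.

\subsection{Main Lemma}
Fix the rest of the supersample and move one example across the decision boundary, with $t$ denoting its position.
The probability $F(t)$ that it is misclassified when held out falls from $1$ to $0$.
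Training on the example displaces the boundary by about some amount $\delta$, so that this probability becomes $G(t)\approx F(t+\delta)$.
The gap integrates $F-G$, while the bound integrates $\js(F,G)$.
The following lemma compares the two.

\begin{lem}\label{lem:main}
Let $F:\R\to[0,1]$ be nonincreasing with $F(-\infty)=1$ and $F(\infty)=0$.
Let $\delta\in\R$ and $\varepsilon\ge0$, and let $G$ be a measurable function such that
\begin{equation}\label{eq:sandwich}
F(t+\delta+\varepsilon)\le G(t)\le F(t+\delta-\varepsilon)\qquad\text{for all }t.
\end{equation}
Then, $\big|\int(F-G)\,dt-\delta\big|\le\varepsilon$ and
\begin{equation}\label{eq:twosided}
\sqrt{2\log2}\,|\delta|-\pi\varepsilon\le\int\js(F,G)\,dt\le\frac\pi2|\delta|+\pi\varepsilon .
\end{equation}
Furthermore, let $\kappa=\sup_t\,[F(t)-F(t+|\delta|+\varepsilon)]$.
For every continuous $\omega:[0,1]\to[0,1]$,
\begin{equation}\label{eq:weighted}
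\Big|\int\omega(G)\,\js(F,G)\,dt-|\delta|\int_0^1\omega\,d\phi\Big|\le|\delta|\,r_\omega(\kappa)+\pi\varepsilon ,
\end{equation}
where $r_\omega$ is bounded, depends only on $\omega$, and tends to $0$ as $\kappa\to0$.
\end{lem}

The idea is to group the positions into progressions $s+\delta\mathbb Z$.
Along each progression, the values of $F$ are the vertices of a polygon inscribed in the curve of Bernoulli distributions.
In the metric $\js$, this curve has length $\pi/2$, and its endpoints are at distance $\sqrt{2\log2}$.
The shape of $F$ affects only the positions of the vertices, which is why the resulting constant is universal.

\subsection{A Linear Bound under Stability}
The same integration across the boundary gives a finite-sample estimate.

\begin{thm}[Stability bound]\label{thm:stab}
Suppose that examples have the form $z=(u,t)$ with $t\in\R$, and that under $\D$ the conditional density of $t$ given $u$ is at most $\rho$.
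Suppose that the loss of a hypothesis $g$ is $\ind\{t\le\tau_g(u)\}$.
If, for every $u$ and every random seed, replacing one training example changes $\tau_g(u)$ by at most $\gamma$, then
\[
\Sq\le16\rho\gamma .
\]
\end{thm}

\begin{rem}
Consider any $\gamma$-uniformly stable algorithm~\cite{bousquet}, with a loss $\ell(g,u)\in[0,1]$ and stability defined by replacement of one example.
Attach to each example an independent $t$, uniform on $[0,1]$, which the algorithm ignores.
The binary loss $\ind\{t\le\ell(g,u)\}$ has the same $\hat L$ and $L_\D$ as $\ell$, and Theorem~\ref{thm:stab} gives $\Sq\le16\gamma$.
Earlier links between stability and these information measures hide the output behind noise~\cite{steinke,harutyunyan}, which in~\cite{harutyunyan} leads to a bound of order $\sqrt\gamma$, or insert the stability parameter into the bound as a factor~\cite{wang23b}.
Here, the thresholds are part of the supersample, and are therefore known to the observer.
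\end{rem}

\subsection{The Factor $\pi$}
From now on, $\mathcal Z=\mathcal X\times\{\pm1\}$, where $\mathcal X$ is $\R^k$ or the torus $\R^k/\mathbb Z^k$.
The distribution $\D$ is fixed and has a continuous density $f$ with compact support, and $\mathcal K$ is a compact neighborhood of this support.
The learner is deterministic and does not depend on the order of its input.
It returns a $C^1$ score $\hat g$, with margin $\hat m(x,y)=y\hat g(x)$ and loss $\ind\{\hat m(z)\le0\}$.

Let $T$ denote the $n-1$ training examples selected from rows $2,\dots,n$.
Let $T'$ be selected from the same rows by an independent copy of $S$.
We write $\hat m_{T,z}$ for the margin learned from $T$ together with the example $z$.

We call a $C^2$ function $m:\mathcal Z\to\R$ \emph{nondegenerate} if $\nabla m\ne0$ on $\{m=0\}\cap\supp f$ and $f>0$ at some point of $\{m=0\}$.
Here, gradients are taken in $x$.
The \emph{boundary measure} of $m$ is the finite, nonzero measure $\nu(du)=f(u)\,\|\nabla m(u)\|^{-1}\,du$, where $du$ is surface measure on $\{m=0\}\cap\supp f$.

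\begin{defn}\label{def:regular}
Let $\beta=n^{-b}$ with $0<b\le1$, and let $w=\sqrt\beta\,\log n$.
A learner is \emph{regular at scale $\beta$} if there are a nondegenerate $m$, a bounded measurable function $\Delta$, and sets $\mathcal T_n$ with $\Prob(T\notin\mathcal T_n)=o(\beta^2)$, such that the following hold.
\begin{itemize}
\item[(R1)] Uniformly over $T\in\mathcal T_n$ and $z\in\mathcal K$,
\[
\sup_{\mathcal K}|\hat m_{T,z}-m|=o(w),\qquad\sup_{\mathcal K}\|\nabla\hat m_{T,z}-\nabla m\|=o(1).
\]
\item[(R2)] The quantity $\Delta_n(T,z,z')=(\hat m_{T,z}(z)-\hat m_{T,z'}(z))/\beta$ is $O(1)$, uniformly over $T\in\mathcal T_n$ and $z,z'\in\mathcal K$.
For $\nu\otimes\D$-almost every $(u,z')$, we have $\Delta_n(T_n,z_n,z')\to\Delta(u,z')$ whenever $T_n\in\mathcal T_n$ and $z_n\to u$.
\item[(R3)] For $\nu\otimes\D$-almost every $(u,z')$ with $\Delta(u,z')\neq0$, the variable $\hat m_{T,z'}(u)/\sqrt\beta$ is bounded in probability, and $(\hat m_{T,z'}(u)-\hat m_{T',z'}(u))/\sqrt\beta$ converges in law to a limit with no atom at $0$.
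\end{itemize}
\end{defn}

In words, the learned margin converges, an example moves its own margin by about $\beta\Delta$, and all other examples together move it by about $\sqrt\beta$.
For a function $\chi(u,z')$, we write $\avg\chi=\iint\chi\,d\nu\,d\D$.

\begin{thm}[Exact asymptotics]\label{thm:pi}
For a learner that is regular at scale $\beta$,
\begin{equation}\label{eq:pi}
\frac{\gen}\beta\to\avg\Delta,\qquad\frac{\Sq}\beta\to\pi\avg{|\Delta|},\qquad\frac B\beta\to0 .
\end{equation}
In particular, $\Sq/\gen\to\pi$ if $\Delta\ge0$ and $\avg\Delta>0$.
If only \emph{(R1)} and \emph{(R2)} are assumed, the first limit still holds, and every limit point of $\Sq/\beta$ lies between $2\sqrt{2\log2}\,\avg{|\Delta|}$ and $\pi\avg{|\Delta|}$.
\end{thm}

Each of the two examples in a row contributes $\pi/2$.
The main additional step in the proof is to show that the rows in which both examples are close to the boundary are negligible, even after taking the square root.

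\section{Applications to Standard Classifiers}\label{sec:examples}
We now verify Definition~\ref{def:regular} for three learners.
For a local method, the second example in a row is typically too far away to affect the first, and $\Delta$ is a positive constant.

\begin{cor}[Kernel rules]\label{cor:kernel}
Let $\mathcal X$ be the torus, let $f$ be $C^2$, and assume that $m(x,y)=f(x,y)-f(x,-y)$ is nondegenerate.
Let $K$ be an even, compactly supported $C^2$ probability density on $\R^k$ with $K(0)>0$, and let
\[
\hat g(x)=\frac1{nh^k}\sum_{i=1}^ny_i\,K\Big(\frac{x-x_i}h\Big),\qquad h=n^{-\alpha},\qquad\frac1{k+4}\le\alpha<\frac1{k+2}.
\]
Then, the learner is regular at scale $1/(nh^k)$ with $\Delta=K(0)$, and
\[
\Sq/\gen\to\pi .
\]
\end{cor}

For a parametric method, the second example does matter, and $\Delta$ can change sign.
For logistic regression, this effect admits a distribution-free bound.

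\begin{cor}[Logistic regression]\label{cor:logistic}
Let $\mathcal X=\R^k$, $\bar x=(1,x)$, and $c(\theta,z)=\log(1+e^{-y\theta^\top\bar x})$.
Let $\hat g(x)=\hat\theta^\top\bar x$, where $\hat\theta$ minimizes $\sum_ic(\theta,z_i)+\frac12\|\theta\|^2$.
Assume that $\E[c(\theta,Z)]$ has a minimizer $\theta^*$, with Hessian $H$, and that $m(z)=y\,\bar x^\top\theta^*$ is nondegenerate.
Then, the learner is regular at scale $1/n$,
\begin{equation}\label{eq:efron}
n\,\gen\to\frac12\int\bar x^\top H^{-1}\bar x\,d\nu>0,
\end{equation}
and $\Sq/\gen$ converges to a limit in $[\pi,\infty)$.
If the logistic model is well specified, then
\begin{equation}\label{eq:logratio}
\pi\le\lim_{n\to\infty}\frac{\Sq}{\gen}\le\pi\sqrt{1+\frac1\Lambda}\le\sqrt2\,\pi ,
\end{equation}
where $\Lambda$ is the mean of the leverage $\bar x^\top\E[\bar X\bar X^\top]^{-1}\bar x$ under the normalized measure $\nu$.
\end{cor}

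Formula~\eqref{eq:efron} is a random-design form of Efron's approximation to the optimism of the training error~\cite{efron}; the new part is the value of the bound.
The mean leverage under $\D$ is $k+1$.
When the leverage on the boundary is comparable, the limit in~\eqref{eq:logratio} is therefore $\pi+O(1/k)$.
Note also that, by~\eqref{eq:pi}, the \emph{sum} of the $n$ samplewise e-CMI terms tends to zero.

\begin{cor}[Gradient descent]\label{cor:gd}
Let $g(\theta,x)$ be a $C^2$ model, for instance a neural network with smooth activations, and let $c(\theta,z)$ be a $C^3$ surrogate loss, not necessarily convex.
Run a fixed number of gradient steps on the empirical mean of $c$, with a fixed step size and initialization, and output the resulting score.
Let $\theta^*$ be the result of the same steps on the population mean of $c$, and assume that $m(z)=y\,g(\theta^*,x)$ is nondegenerate.
Then, the learner is regular at scale $1/n$.
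In particular, $n\,\gen$ and $n\,\Sq$ converge to the finite limits in~\eqref{eq:pi}, with $\Delta$ given by~\eqref{eq:Delta} and~\eqref{eq:psi}.
\end{cor}

\section{Comparing the Bounds}\label{sec:compare}
We now turn to the other members of the family, written as bounds on $\gen$.
Let
\[
e(a,c)=\sup\Big\{p\in[0,1]:d\Big(a\,\Big\|\,\frac{a+p}2\Big)\le c\Big\}-a,
\]
and let $\hat L_i=\E[\lambda_{i,S_i}\mid\Zt]$.
The binary KL bound~\cite[Thm.~4]{hd} is $e(\hat L,B)$, and its disintegrated version~\cite[Thm.~5]{hd} is
\[
\KLb=\E\Big[e\Big(\frac1n\sum_{i=1}^n\hat L_i,\ \frac1n\sum_{i=1}^nI_i\Big)\Big].
\]
For the learners considered here, the integrated form of~\eqref{eq:sq} is $\sqrt{2B}$.
The linear bound~\cite[Thm.~3]{hd} is the infimum of $(\gamma_2-1)\hat L+B/\gamma_1$ over all $\gamma_1,\gamma_2>0$ with $\gamma_1(1-\gamma_2)+(e^{\gamma_1}-1-\gamma_1)(1+\gamma_2^2)\le0$.

All four bounds average the information before applying a concave function.
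For a regular learner, the information is concentrated on a fraction of about $\sqrt\beta$ of the rows, so this averaging is costly.

\begin{thm}[Polynomial separation]\label{thm:sep}
Consider a learner that is regular at scale $\beta$, with $\avg{|\Delta|}>0$.
Then, $\KLb$, $e(\hat L,B)$, $\sqrt{2B}$, and the linear bound are all $\Omega(\beta^{3/4})$.
Hence, each exceeds $\Sq$ by a factor $\Omega(\beta^{-1/4})$.
\end{thm}

This reverses the ordering of $\KLb$ and $\Sq$ observed in~\cite{hd}, where the training losses are close to zero.
The remedy is to invert the binary KL divergence before averaging.
The inequality that is needed for this already appears as an intermediate step in~\cite[App.~B.2]{hd}.
What is new in the next theorem is the constant.

\begin{thm}[Rowwise binary KL bound]\label{thm:row}
Let $\Row=\frac1n\sum_i\E[e(\hat L_i,I_i)]$.
For every learner, $\gen\le\Row\le\min\{\Sq,\KLb\}$.
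For a learner that is regular at scale $\beta$,
\[
\frac{\Row}\beta\to\mathsf P\,\avg{|\Delta|},\qquad\text{where }\mathsf P=\sqrt2+\log(1+\sqrt2)\approx2.296 .
\]
\end{thm}

Finally, we consider the way in which $\Sq$ is evaluated in~\cite{harutyunyan,hd}.
For a given supersample, the learner is run with $N$ independent copies of $S$.
Then, $I_i$ is replaced by the mutual information $\hat I_i$ of the empirical distribution of the $N$ resulting pairs $(\lambda_i,S_i)$.
It is remarked in~\cite{hd} that small informations may be overestimated in this way.
The effect is large enough to change the rate.

\begin{propo}\label{prop:plugin}
Consider a learner that is regular at scale $\beta$, with $\avg{|\Delta|}>0$.
For every fixed $N\ge2$, we have $\frac1n\sum_i\E\big[(2\hat I_i)^{1/2}\big]=\Omega(\sqrt\beta)$.
\end{propo}

Table~\ref{tab:summary} collects the results for two of the examples.

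\begin{table}[ht]
\centering
\caption{Asymptotic ratio of each quantity to the true gap.}\label{tab:summary}
\smallskip
\begin{tabular}{lcc}
\toprule
& Kernel rule, $h=n^{-1/(k+4)}$ & Well-specified logistic\\
\midrule
Rowwise binary KL bound & $\mathsf P$ & in $[\mathsf P,\sqrt2\,\mathsf P]$\\
Square-root bound & $\pi$ & in $[\pi,\sqrt2\,\pi]$\\
Bounds in Theorem~\ref{thm:sep} & $\Omega(n^{1/(k+4)})$ & $\Omega(n^{1/4})$\\
Plug-in estimate, fixed $N$ & $\Omega(n^{2/(k+4)})$ & $\Omega(n^{1/2})$\\
\bottomrule
\end{tabular}
\end{table}

\section{Discussion and Limitations}
For smooth classifiers, the square root in the samplewise e-CMI bound costs a constant factor, provided that it is applied before any averaging over rows or supersamples.
The constant $\pi$ is a length in the space of Bernoulli distributions.
The learner and the data enter the ratio to the gap only through $\avg{|\Delta|}/\avg\Delta$.

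Apart from Theorem~\ref{thm:stab} and the first part of Theorem~\ref{thm:row}, our results are asymptotic, with the distribution and the dimension held fixed.
They concern learners whose training error stays bounded away from zero, and thus do not cover the interpolating networks of~\cite{hd}.
Learners with rough boundaries, such as nearest-neighbor rules, are not covered either.
Theorem~\ref{thm:sep} and Proposition~\ref{prop:plugin} are lower bounds, and we have not proved matching upper bounds.
It would be of interest to find what replaces $\pi$ when the dimension grows in proportion to $n$, so that the two examples in a row can no longer be treated separately.

\begin{thebibliography}{99}\small
\bibitem{russo} D.~Russo and J.~Zou. Controlling bias in adaptive data analysis using information theory. In \emph{AISTATS}, 2016.
\bibitem{xu} A.~Xu and M.~Raginsky. Information-theoretic analysis of generalization capability of learning algorithms. In \emph{NeurIPS}, 2017.
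\bibitem{bu} Y.~Bu, S.~Zou, and V.~V. Veeravalli. Tightening mutual information-based bounds on generalization error. \emph{IEEE J. Sel. Areas Inf. Theory}, 1(1), 2020.
\bibitem{steinke} T.~Steinke and L.~Zakynthinou. Reasoning about generalization via conditional mutual information. In \emph{COLT}, 2020. arXiv:2001.09122.
\bibitem{harutyunyan} H.~Harutyunyan, M.~Raginsky, G.~Ver Steeg, and A.~Galstyan. Information-theoretic generalization bounds for black-box learning algorithms. In \emph{NeurIPS}, 2021.
\bibitem{negrea} J.~Negrea, M.~Haghifam, G.~K. Dziugaite, A.~Khisti, and D.~M. Roy. Information-theoretic generalization bounds for SGLD via data-dependent estimates. In \emph{NeurIPS}, 2019.
\bibitem{haghifam20} M.~Haghifam, J.~Negrea, A.~Khisti, D.~M. Roy, and G.~K. Dziugaite. Sharpened generalization bounds based on conditional mutual information and an application to noisy, iterative algorithms. In \emph{NeurIPS}, 2020.
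\bibitem{hd} F.~Hellstr\"om and G.~Durisi. A new family of generalization bounds using samplewise evaluated CMI. In \emph{NeurIPS}, 2022. arXiv:2210.06422.
\bibitem{haghifam21} M.~Haghifam, G.~K. Dziugaite, S.~Moran, and D.~M. Roy. Towards a unified information-theoretic framework for generalization. In \emph{NeurIPS}, 2021.
\bibitem{hanneke} S.~Hanneke and J.~Wang. The optimal information complexity of VC learning. arXiv:2610.10600, 2026.
\bibitem{efron} B.~Efron. How biased is the apparent error rate of a prediction rule? \emph{J. Amer. Statist. Assoc.}, 81(394), 1986.
\bibitem{lu} Y.~Lu, M.~Frey, M.~Kuijper, and J.~Zhu. On unified and sharpened CMI bounds for generalization errors. arXiv:2605.21056, 2026.
\bibitem{wu} X.~Wu, J.~H. Manton, U.~Aickelin, and J.~Zhu. Fast rate generalization error bounds: Variations on a theme. In \emph{IEEE ITW}, 2022.
\bibitem{zhou} R.~Zhou, C.~Tian, and T.~Liu. Exactly tight information-theoretic generalization error bound for the quadratic Gaussian problem. In \emph{IEEE ISIT}, 2023.
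\bibitem{haghifam23} M.~Haghifam, B.~Rodr\'iguez-G\'alvez, R.~Thobaben, M.~Skoglund, D.~M. Roy, and G.~K. Dziugaite. Limitations of information-theoretic generalization bounds for gradient descent methods in stochastic convex optimization. In \emph{ALT}, 2023.
\bibitem{yueksel} H.~Yueksel. An accuracy--information tradeoff for loss-difference conditional mutual information. arXiv:2610.09206, 2026.
\bibitem{wang23a} Z.~Wang and Y.~Mao. Tighter information-theoretic generalization bounds from supersamples. In \emph{ICML}, 2023.
\bibitem{dong} Y.~Dong et al. Exactly tight information-theoretic generalization bounds via binary Jensen--Shannon divergence. In \emph{ICML}, 2025.
\bibitem{endres} D.~M. Endres and J.~E. Schindelin. A new metric for probability distributions. \emph{IEEE Trans. Inf. Theory}, 49(7), 2003.
\bibitem{bousquet} O.~Bousquet and A.~Elisseeff. Stability and generalization. \emph{J. Mach. Learn. Res.}, 2, 2002.
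\bibitem{wang23b} Z.~Wang and Y.~Mao. Sample-conditioned hypothesis stability sharpens information-theoretic generalization bounds. In \emph{NeurIPS}, 2023.
\end{thebibliography}

\appendix
\section{Deferred Proofs}\label{app:proofs}
The three subsections below correspond to Sections~\ref{sec:main}, \ref{sec:examples}, and~\ref{sec:compare}.
In asymptotic arguments, $n$ is assumed to be sufficiently large.

\subsection{Proofs for Section~\ref{sec:main}}
We first record some standard properties of $\js$.

\begin{lem}\label{lem:facts}
We have
\begin{equation}\label{eq:facts}
\TV(P,Q)\le\js(P,Q)\le\|\sqrt P-\sqrt Q\|_2\le\sqrt{2\TV(P,Q)} .
\end{equation}
Moreover, $\js(p,q)\le|\phi(p)-\phi(q)|$, and the ratio of the two sides tends to $1$ as $|p-q|\to0$, uniformly on compact subsets of $(0,1)$.
\end{lem}
\begin{proof}
The first inequality follows from Pinsker's inequality, and the last from $(\sqrt s-\sqrt t)^2\le|s-t|$.
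Write $P_a=M_a(1+x_a)$ and $Q_a=M_a(1-x_a)$.
Then, $\js^2=\sum_aM_a\chi_1(x_a)$ and $\|\sqrt P-\sqrt Q\|_2^2=\sum_aM_a\chi_2(x_a)$, where
\[
\chi_1(x)=(1+x)\log(1+x)+(1-x)\log(1-x),\qquad\chi_2(x)=2-2\sqrt{1-x^2}.
\]
Both functions and their derivatives vanish at $0$, and $\chi_1''=2(1-x^2)^{-1}\le2(1-x^2)^{-3/2}=\chi_2''$.
Hence, $\chi_1\le\chi_2$, and $\chi_1/\chi_2\to1$ as $x\to0$.
For Bernoulli distributions, $\|\sqrt P-\sqrt Q\|_2=2\sin(|\phi(p)-\phi(q)|/2)$, which gives the remaining claims.
\end{proof}

We will repeatedly use that, for a bounded monotone function $\Psi$ and $s\in\R$,
\begin{equation}\label{eq:shift}
\int[\Psi(t)-\Psi(t+s)]\,dt=s\,[\Psi(-\infty)-\Psi(\infty)].
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:main}]
The first claim follows from~\eqref{eq:sandwich} and~\eqref{eq:shift}.
Let $F_\delta(t)=F(t+\delta)$.
Both $G(t)$ and $F_\delta(t)$ lie between the outer terms of~\eqref{eq:sandwich}.
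By the triangle inequality, Lemma~\ref{lem:facts}, and~\eqref{eq:shift},
\begin{equation}\label{eq:replace}
\int|\js(F,G)-\js(F,F_\delta)|\,dt\le\int\big[\phi(F(t+\delta-\varepsilon))-\phi(F(t+\delta+\varepsilon))\big]dt=\pi\varepsilon .
\end{equation}
This settles the case $\delta=0$.
For $\delta\ne0$, let $p_l=p_l(s)=F(s+l\delta)$.
Then,
\begin{equation}\label{eq:polygon}
\int\omega(F)\,\js(F,F_\delta)\,dt=\int_0^{|\delta|}\sum_{l\in\mathbb Z}\omega(p_l)\,\js(p_l,p_{l+1})\,ds .
\end{equation}
The sequence $(p_l)$ is monotone, and its two limits are $0$ and $1$.
By the triangle inequality, the continuity of $\js$, and Lemma~\ref{lem:facts},
\[
\sqrt{2\log2}=\js(0,1)\le\sum_l\js(p_l,p_{l+1})\le\sum_l|\phi(p_l)-\phi(p_{l+1})|=\frac\pi2 .
\]
Taking $\omega=1$ in~\eqref{eq:polygon} and using~\eqref{eq:replace}, we obtain~\eqref{eq:twosided}.

For~\eqref{eq:weighted}, note that $|F-G|\le\kappa$ and $|p_l-p_{l+1}|\le\kappa$.
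Let $\bar\omega$ be the modulus of continuity of $\omega$.
The integral of $\omega(G)\js(F,G)$ differs from~\eqref{eq:polygon} by at most $\pi\varepsilon+\frac\pi2|\delta|\bar\omega(\kappa)$.
Also, $\sum_l\omega(p_l)|\phi(p_l)-\phi(p_{l+1})|$ differs from $\int\omega\,d\phi$ by at most $\frac\pi2\bar\omega(\kappa)$.
It remains to show that
\[
\sum_l\big[\,|\phi(p_l)-\phi(p_{l+1})|-\js(p_l,p_{l+1})\big]\to0\qquad\text{as }\kappa\to0,
\]
uniformly over such sequences.
Fix a small $a>0$.
The steps contained in $[a,1-a]$ contribute $o(1)$ by Lemma~\ref{lem:facts}, and the other steps contribute at most $2\phi(a+\kappa)$.
We conclude by letting $\kappa\to0$ and then $a\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stab}]
Write $\Zt_{i,l}=(u_l,t_l)$ for $l=0,1$, and condition on $u_0$, $u_1$, and all other rows.
Let $g^\circ$ be the output when the $i$th training example is replaced by a fixed point $z^\circ$.
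Its law does not depend on $t_0$, $t_1$, or $S_i$.
For $a\in\{0,1\}^2$, let $\sigma=(1-2a_0,1-2a_1)$ and
\[
\Psi_a(t_0,t_1)=\Prob\big(\ind\{t_l\le\tau_{g^\circ}(u_l)\}=a_l\text{ for }l=0,1\big)^{1/2}.
\]
This function takes values in $[0,1]$ and is nondecreasing in each $\sigma_lt_l$.
By stability, for both values of $s$ and with $t=(t_0,t_1)$,
\[
\Psi_a(t-\gamma\sigma)\le\Prob(\lambda_i=a\mid\Zt,S_i=s)^{1/2}\le\Psi_a(t+\gamma\sigma).
\]
Thus, \eqref{eq:facts} gives $\sqrt{2I_i}\le\sum_a[\Psi_a(t+\gamma\sigma)-\Psi_a(t-\gamma\sigma)]$.
Split each of the four differences into two by changing one coordinate at a time.
Since $t_0$ and $t_1$ are independent with densities at most $\rho$, each of the eight resulting terms has expectation at most $2\gamma\rho$ by~\eqref{eq:shift}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pi}]
By symmetry, it suffices to consider the first row.
Let $Z=\Zt_{1,0}$ and $Z'=\Zt_{1,1}$, and let $V$ denote the remaining rows.
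These three variables are independent, and the law of $T$ given $(\Zt,S_1)$ depends only on $V$.

\emph{Step 1: removing atypical training sets.}
Let $\eta=\Prob(T\notin\mathcal T_n\mid V)$.
Replace $T$ by a fixed element of $\mathcal T_n$ whenever $T\notin\mathcal T_n$.
This changes the law of $\lambda_1$ given $(\Zt,S_1)$ by at most $\eta$ in total variation.
By the triangle inequality and~\eqref{eq:facts}, it changes $\sqrt{2I_1}$ by at most $2\sqrt{2\eta}$.
Since $I_1\le\log2$ and $\E[\sqrt\eta]\le\sqrt{\E[\eta]}=o(\beta)$, the quantities $\gen$, $\E[\sqrt{2I_1}]$, and $\E[I_1]$ change by $o(\beta)$.
Condition (R3) is unaffected.
We may thus assume that $T$ and $T'$ always lie in $\mathcal T_n$.
By (R1), the loss at any $z\in\mathcal K$ with $|m(z)|\ge w$ then equals $\ind\{m(z)<0\}$.

Let
\[
p=\Prob(\lambda_{1,0}=1\mid\Zt,S_1=0),\qquad q=\Prob(\lambda_{1,0}=1\mid\Zt,S_1=1),\qquad J=\js(p,q).
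\]
Thus, $p$ and $q$ are the error probabilities at $Z$ when it is trained on and when it is held out.
Define $p'$, $q'$, and $J'$ in the same way for $Z'$.
Then, $\gen=\E[q-p]$, and $J$ and $J'$ have the same law.

\emph{Step 2: coordinates near the boundary.}
Let $\Sigma$ be a relatively open neighborhood of $\{m=0\}\cap\supp f$ in $\{m=0\}$, whose closure is a compact subset of $\{\nabla m\ne0\}$ and of the interior of $\mathcal K$.
For $u\in\Sigma$, let $z(u,t)$ be the flow of the $C^1$ vector field $\nabla m/\|\nabla m\|^2$ started at $u$, so that $m(z(u,t))=t$.
For a small $t_0>0$, this is a $C^1$ diffeomorphism from $\Sigma\times(-t_0,t_0)$ onto an open subset of $\mathcal K$.
By compactness, its image contains $\{|m|\le2w\}\cap\supp f$.
In these coordinates, $\D$ has a bounded continuous density $\rho(u,t)$, with $\rho(u,0)\,du=\nu(du)$.
In particular, $\Prob(|m(Z)|\le s)=O(s)$ as $s\to0$.

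\emph{Step 3: training on an example acts as a shift.}
Fix $u\in\Sigma$ and $z'\in\supp f$.
By (R1), the function $t\mapsto\hat m_{T,z'}(z(u,t))$ equals $t+o(w)$ and has derivative $1+o(1)$, uniformly in all variables.
It therefore has a unique zero $\tau=\tau(T,u,z')$, and $|\tau|<w$.
With $z=z(u,t)$, the mean value theorem gives
\begin{equation}\label{eq:local}
\hat m_{T,z'}(z)=\xi\,(t-\tau),\qquad\hat m_{T,z}(z)=\xi\,(t-\tau)+\beta\Delta_n(T,z,z'),
\end{equation}
where $\xi=1+o(1)$ uniformly.
Hence, $z$ is misclassified when held out if and only if $t\le\tau$, and when trained on if and only if $t+\beta\Delta_n/\xi\le\tau$.

Set $\delta=\beta\Delta(u,z')$ and $\varepsilon=\beta\sup|\Delta_n/\xi-\Delta(u,z')|$, where the supremum is over $T\in\mathcal T_n$ and $|t|\le2w$.
By (R2), $|\delta|+\varepsilon=O(\beta)$ uniformly, and $\varepsilon=o(\beta)$ for $\nu\otimes\D$-almost every $(u,z')$.
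For fixed $V$, write $q=F(t)$ and $p=G(t)$ when $(Z,Z')=(z(u,t),z')$, and extend both functions by $\ind\{t<0\}$ for $|t|>2w$.
Then,
\[
F(t)=\Prob(\tau\ge t\mid V),
\]
and~\eqref{eq:sandwich} holds.
For $|t|\le2w$, this follows from~\eqref{eq:local}.
For $|t|>2w$, it follows from $|\tau|<w$ and $|\delta|+\varepsilon\le w$.

\emph{Step 4: the two examples in a row separate.}
Let $\mathcal E$ be the event that $|m(Z)|<w$ and $|m(Z')|<w$, so that $\Prob(\mathcal E)=O(w^2)$.
Outside $\mathcal E$, one entry of $\lambda_1$ is determined by $\Zt$.
There, $JJ'=0$ and $\sqrt{2I_1}=J+J'$.
On $\mathcal E$, data processing gives $J,J'\le\sqrt{2I_1}$, and hence $|\sqrt{2I_1}-J-J'|\le\sqrt{2I_1}$.

Let $r$ be the probability, given $\Zt$, that $\hat m_{T,Z}$ and $\hat m_{T,Z'}$ have different losses at $Z$.
Let $r'$ be the same probability at $Z'$.
Coupling the two values of $S_1$ through a common $T$ and using~\eqref{eq:facts}, we get $I_1\le r+r'$.
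By~\eqref{eq:local}, the losses at $z(u,t)$ can differ only if $|t-\tau|=O(\beta)$.
Given $T$ and $Z'$, this has probability $O(\beta)$ over $Z$.
Thus, $\E[r\ind_{\mathcal E}]=O(\beta)\,\Prob(|m(Z')|<w)=O(w\beta)$, and likewise for $r'$.
It follows that $\E[I_1\ind_{\mathcal E}]=O(w\beta)$.
By the Cauchy--Schwarz inequality, $\E[\sqrt{2I_1}\,\ind_{\mathcal E}]=O(\sqrt{w^3\beta})$.
Since $w^3=\beta^{3/2}\log^3n=o(\beta)$, we conclude that
\begin{equation}\label{eq:separate}
\E\big|\sqrt{2I_1}-J-J'\big|=o(\beta),\qquad\E[I_1]\le\E[J^2]+o(\beta).
\end{equation}

\emph{Step 5: integration.}
By Steps 2 and 3,
\begin{equation}\label{eq:integral}
\E[J]=\int\D(dz')\int_\Sigma du\ \E_V\Big[\int\rho(u,t)\,\js(F(t),G(t))\,dt\Big],
\end{equation}
and $\gen$ is given by the same formula with $F-G$ in place of $\js(F,G)$.
The integrands vanish for $|t|\ge w$.
By~\eqref{eq:facts} and~\eqref{eq:twosided}, we have $\int|F-G|\,dt\le\int\js(F,G)\,dt=O(\beta)$ uniformly.
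By dominated convergence, we may thus replace $\rho(u,t)$ by $\rho(u,0)$ at a cost of $o(\beta)$.
The first claim of Lemma~\ref{lem:main} now gives $\gen/\beta\to\avg\Delta$.
Since $\Sq=2\E[J]+o(\beta)$ by~\eqref{eq:separate}, inequality~\eqref{eq:twosided} gives the claim about limit points.
So far, (R3) has not been used.

Now, fix a pair $(u,z')$ with $\Delta(u,z')\ne0$ for which (R3) holds, and let $\tau'=\tau(T',u,z')$.
Setting $t=0$ in~\eqref{eq:local}, we find that $\tau=-(1+o(1))\,\hat m_{T,z'}(u)$.
Therefore,
\begin{equation}\label{eq:tau}
\begin{gathered}
\tau/\sqrt\beta\text{ is bounded in probability, and}\\
(\tau-\tau')/\sqrt\beta\text{ converges in law to a limit with no atom at }0.
\end{gathered}
\end{equation}
Given $V$, the variables $\tau$ and $\tau'$ are independent and identically distributed.
The quantity $\kappa$ in Lemma~\ref{lem:main} thus satisfies $\kappa^2\le\Prob(|\tau-\tau'|\le|\delta|+\varepsilon\mid V)$.
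Since $|\delta|+\varepsilon=o(\sqrt\beta)$, it follows from~\eqref{eq:tau} that $\kappa\to0$ in probability.
By~\eqref{eq:weighted}, for $\nu\otimes\D$-almost every $(u,z')$,
\begin{equation}\label{eq:pointwise}
\frac1\beta\,\E_V\Big[\int\omega(G)\,\js(F,G)\,dt\Big]\to|\Delta(u,z')|\int_0^1\omega\,d\phi ,
\end{equation}
where the case $\Delta(u,z')=0$ follows directly from~\eqref{eq:twosided}.
Taking $\omega=1$ and using dominated convergence in~\eqref{eq:integral}, we get $\E[J]/\beta\to\frac\pi2\avg{|\Delta|}$, and hence $\Sq/\beta\to\pi\avg{|\Delta|}$.

Finally, $\js(F,G)\le\sqrt{2\kappa}$ by~\eqref{eq:facts}.
Thus, $\int\js(F,G)^2dt\le\sqrt{2\kappa}\,(\frac\pi2|\delta|+\pi\varepsilon)$, and the expectation of this over $V$ is $o(\beta)$ for almost every $(u,z')$.
By dominated convergence, $\E[J^2]=o(\beta)$, and~\eqref{eq:separate} gives $B=o(\beta)$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:examples}}

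\begin{proof}[Proof of Corollary~\ref{cor:kernel}]
Let $\beta=1/(nh^k)$ and $g=f(\cdot,1)-f(\cdot,-1)$.
The conditions on $\alpha$ imply that $h^2\le\sqrt\beta$ and that $\sqrt\beta/h$ is a negative power of $n$.
Let $\hat g_T$ be the part of the sum that comes from $T$.
The remaining term is $O(\beta)$ and has gradient $O(\beta/h)$.
Since $K$ is even and $g$ is $C^2$, we have $\E[\hat g_T]=g+O(h^2+1/n)$ and $\E[\nabla\hat g_T]=\nabla g+o(1)$, uniformly.

At each point, $\hat g_T$ and the entries of $h\nabla\hat g_T$ are sums of independent terms of size $O(\beta)$ with total variance $O(\beta)$.
By Bernstein's inequality, each is within $\sqrt\beta(\log n)^{3/4}$ of its mean, except with probability $\exp(-\Omega((\log n)^{3/2}))$.
These functions have Lipschitz constants that are polynomial in $n$.
A union bound over a grid of polynomial size therefore makes the estimates uniform, up to a factor of $2$, on a set $\mathcal T_n$ with $\Prob(T\notin\mathcal T_n)=o(n^{-2})$.
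This proves (R1).

Next, $\Delta_n(T,z,z')=K(0)-yy'K((x-x')/h)$.
This is bounded, and it eventually equals $K(0)$ if $x$ converges to a point other than $x'$.
This proves (R2).

Finally, let $u=(x,y)$ satisfy $m(u)=0$ and $f(u)>0$.
Then, $\hat m_{T,z'}(u)$ has mean $O(\sqrt\beta)$ and variance $O(\beta)$.
The variable $(\hat g_T(x)-\hat g_{T'}(x))/\sqrt\beta$ is a sum of independent centered terms of size $O(\sqrt\beta)$, one for each row.
Since $T$ and $T'$ differ in a given row with probability $1/2$, its variance is
\[
(n-1)\beta\,\mathrm{Var}\big[YK((x-X)/h)\big]\to\big(f(x,1)+f(x,-1)\big)\int K^2>0 .
\]
Lindeberg's central limit theorem gives (R3), and Theorem~\ref{thm:pi} gives the result.
\end{proof}

The parametric examples rest on the usual influence function expansion.
Let $a_n=n^{-1/2}(\log n)^{3/4}$.

\begin{lem}\label{lem:param}
Let $\hat m_{T,z}=M(\hat\theta_{T,z},\cdot)$, where $M$ is $C^2$, and let $m=M(\theta^*,\cdot)$ be nondegenerate.
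Suppose that there are a continuous $\psi$ with $\E[\psi(Z)]=0$ and sets $\mathcal T_n$ with $\Prob(T\notin\mathcal T_n)=o(n^{-2})$ such that, uniformly over $T\in\mathcal T_n$ and $z,z'\in\mathcal K$,
\begin{align}
\hat\theta_{T,z}-\theta^*&=\frac1n\sum_{\zeta\in T}\psi(\zeta)+O(a_n^2)=O(a_n),\label{eq:linear}\\
n(\hat\theta_{T,z}-\hat\theta_{T,z'})&=\psi(z)-\psi(z')+O(a_n).\label{eq:swap}
\end{align}
Then, the learner is regular at scale $1/n$, with
\begin{equation}\label{eq:Delta}
\Delta(u,z')=\nabla_\theta M(\theta^*,u)^\top\big(\psi(u)-\psi(z')\big).
\end{equation}
\end{lem}
\begin{proof}
Conditions (R1) and (R2) follow from~\eqref{eq:linear}, \eqref{eq:swap}, and the mean value theorem.
Let $u\in\supp f$ satisfy $m(u)=0$, and let $\chi=\nabla_\theta M(\theta^*,u)^\top\psi$.
On $\mathcal T_n$, we have $\sqrt n\,\hat m_{T,z'}(u)=n^{-1/2}\sum_{\zeta\in T}\chi(\zeta)+o(1)$.
By the central limit theorem, both variables in (R3) converge in law to $\mathcal N(0,\E[\chi(Z)^2])$.
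If this variance is zero, the continuous function $\chi$ vanishes on $\supp f$, so that $\Delta(u,z')=0$ for all $z'\in\supp f$.
Hence, (R3) holds.
\end{proof}

In the next two proofs, derivatives are taken in $\theta$.
We let $C(\theta)=\E[c(\theta,Z)]$, and we let $C_n$ be the training objective for $(T,z)$, normalized so that each example has weight $1/n$.
Given finitely many fixed parameters $\vartheta$, let $\mathcal T_n$ be the set on which the averages over $T$ of $\nabla c(\vartheta,\cdot)$ and $\nabla^2c(\vartheta,\cdot)$ are within $a_n$ of their means, and all examples lie in $\mathcal K$.
By Hoeffding's inequality, $\Prob(T\notin\mathcal T_n)=o(n^{-2})$.
Since $c$ is $C^3$, we have on $\mathcal T_n$ that
\begin{equation}\label{eq:empirical}
\begin{gathered}
\nabla C_n(\vartheta)-\nabla C(\vartheta)=\frac1n\sum_{\zeta\in T}\big(\nabla c(\vartheta,\zeta)-\nabla C(\vartheta)\big)+O(1/n)=O(a_n),\\
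\nabla^2C_n(\theta)=\nabla^2C(\vartheta)+O(a_n+\|\theta-\vartheta\|)\qquad\text{for }\|\theta-\vartheta\|\le1 .
\end{gathered}
\end{equation}

\begin{proof}[Proof of Corollary~\ref{cor:logistic}]
We use~\eqref{eq:empirical} with $\vartheta=\theta^*$.
Since $X$ has a density, $H$ is positive definite.
Thus, $\nabla^2C_n\succeq H/2$ on a fixed ball around $\theta^*$, while $\nabla C_n(\theta^*)=O(a_n)$.
By convexity, $\hat\theta_{T,z}-\theta^*=O(a_n)$.
The first-order conditions then give
\begin{align*}
(H+O(a_n))(\hat\theta_{T,z}-\theta^*)&=-\nabla C_n(\theta^*),\\
(H+O(a_n))(\hat\theta_{T,z}-\hat\theta_{T,z'})&=-\tfrac1n\big(\nabla c(\hat\theta_{T,z'},z)-\nabla c(\hat\theta_{T,z'},z')\big).
\end{align*}
Hence, Lemma~\ref{lem:param} applies with $\psi=-H^{-1}\nabla c(\theta^*,\cdot)$.
At a boundary point $u=(x,y)$, we have $-\nabla c(\theta^*,u)=y\bar x/2$, so that
\[
\Delta(u,z')=s(u)-y\,\bar x^\top\psi(z'),\qquad s(u)=\tfrac12\bar x^\top H^{-1}\bar x>0 .
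\]
The second term has mean zero under $\D$.
Theorem~\ref{thm:pi} gives~\eqref{eq:efron} and $\Sq/\gen\to\pi\avg{|\Delta|}/\avg\Delta\in[\pi,\infty)$.

If the model is well specified, the covariance of $\nabla c(\theta^*,Z)$ is $H$, and so the covariance of $\psi(Z)$ is $H^{-1}$.
Therefore,
\[
\int|\Delta(u,z')|\,\D(dz')\le\Big(\int\Delta(u,z')^2\,\D(dz')\Big)^{1/2}=\sqrt{s(u)^2+2s(u)} .
\]
The right-hand side is concave in $s(u)$.
If $\bar s$ is the mean of $s$ under the normalized $\nu$, Jensen's inequality gives $\avg{|\Delta|}/\avg\Delta\le\sqrt{1+2/\bar s}$.
Since $H\preceq\frac14\E[\bar X\bar X^\top]$, we have $\bar s\ge2\Lambda$.
Lastly, the leverage equals $1+(x-\E X)^\top\mathrm{Cov}(X)^{-1}(x-\E X)$, so $\Lambda\ge1$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gd}]
Let $\mu$ be the step size.
Let $\theta_l$, $\theta_l'$, and $\theta_l^*$ be the iterates for $(T,z)$, for $(T,z')$, and for the population, and let $H_l=\nabla^2C(\theta_l^*)$.
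Define
\begin{equation}\label{eq:psi}
\psi_0=0,\qquad\psi_{l+1}=(\mathrm{Id}-\mu H_l)\psi_l-\mu\big(\nabla c(\theta_l^*,\cdot)-\nabla C(\theta_l^*)\big).
\end{equation}
These functions are continuous and centered.
We show by induction that~\eqref{eq:linear} and~\eqref{eq:swap} hold at step $l$, with $\theta_l^*$ and $\psi_l$ in place of $\theta^*$ and $\psi$.
This is trivial for $l=0$.
If it holds at step $l$, then~\eqref{eq:empirical} with $\vartheta=\theta_l^*$ gives
\begin{align*}
\theta_{l+1}-\theta_{l+1}^*&=(\mathrm{Id}-\mu H_l+O(a_n))(\theta_l-\theta_l^*)-\mu\big(\nabla C_n(\theta_l^*)-\nabla C(\theta_l^*)\big),\\
\theta_{l+1}-\theta_{l+1}'&=(\mathrm{Id}-\mu H_l+O(a_n))(\theta_l-\theta_l')-\tfrac\mu n\big(\nabla c(\theta_l',z)-\nabla c(\theta_l',z')\big),
\end{align*}
and the claim at step $l+1$ follows by substitution.
Lemma~\ref{lem:param} now applies, with $\psi$ equal to the last function in~\eqref{eq:psi}.
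\end{proof}

\subsection{Proofs for Section~\ref{sec:compare}}
We keep the notation from the proof of Theorem~\ref{thm:pi}.
We need the following properties of the inverted binary KL divergence.

\begin{lem}\label{lem:e}
The function $e(a,c)$ is nonnegative, jointly concave, nondecreasing in $c$, and at most $\sqrt{2c}$.
Moreover,
\begin{equation}\label{eq:e}
\big|e(a,c)-\sqrt{8a(1-a)c}\,\big|\le4c .
\end{equation}
\end{lem}
\begin{proof}
Nonnegativity and monotonicity are immediate.
Concavity follows from the joint convexity of $d$, and $e\le\sqrt{2c}$ follows from Pinsker's inequality.
Let $v=a(1-a)$.
For $0\le s\le1-a$,
\[
d(a\,\|\,a+s)=\int_0^s\frac{x\,dx}{(a+x)(1-a-x)},
\]
and the denominator is within $s$ of $v$.
If $s>0$ and $d(a\,\|\,a+s)\le c$, then $s^2\le2c(v+s)$, so $s\le\sqrt{2cv}+2c$.
Conversely, suppose that $s=\sqrt{2cv}-2c$ is positive.
Then, $s\le v/4$, so that $a+2s\le1$.
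Also, $s(s+2c)\le2cv$, so that $d(a\,\|\,a+s)\le s^2/(2(v-s))\le c$.
Since $e(a,c)$ is twice the largest admissible $s$, this proves~\eqref{eq:e}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sep}]
We first show that, for some constant $A$,
\begin{equation}\label{eq:band}
\E\big[\sqrt{2I_1}\,\ind\{|m(Z)|\le A\sqrt\beta\}\big]=\Omega(\beta).
\end{equation}
For this, we may make the replacement of Step~1.
By data processing and~\eqref{eq:facts}, we have $\sqrt{2I_1}\ge|p-q|$.
For almost every $(u,z')$ with $\Delta\ne0$, we eventually have $\varepsilon\le|\delta|/2$.
Then, \eqref{eq:sandwich} gives $|F(t)-G(t)|\ge|F(t)-F(t+\delta/2)|$, and hence
\[
\int_{|t|\le A\sqrt\beta}|F-G|\,dt\ge\frac{|\delta|}2\,\Prob\big(|\tau|\le A\sqrt\beta/2\mid V\big).
\]
By Fatou's lemma, the left-hand side of~\eqref{eq:band}, divided by $\beta$, has lower limit at least
\[
\tfrac12\big\langle|\Delta|\,\liminf_n\Prob(|\tau|\le A\sqrt\beta/2)\big\rangle .
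\]
By~\eqref{eq:tau} and monotone convergence, this tends to $\avg{|\Delta|}/2$ as $A\to\infty$, which proves~\eqref{eq:band}.

We now return to the unmodified learner.
Let $\bar L=\frac1n\sum_i\hat L_i$, $\bar I=\frac1n\sum_iI_i$, and $\mathcal I=\{i:|m(\Zt_{i,0})|\le A\sqrt\beta\}$.
Since $m$ is nondegenerate, there are $t_1,a_0>0$ such that $\{m\ge t_1\}$ and $\{m\le-t_1\}$ both have probability at least $3a_0$.
Let $\mathcal G$ be the event that each of these two sets contains at least a fraction $2a_0$ of the supersample, that $\eta\le a_0$, and that $|\mathcal I|\le A'n\sqrt\beta$.
For a large constant $A'$, the inequalities of Hoeffding, Markov, and Chernoff give $\Prob(\mathcal G^c)=o(\beta)$.
For the last of the three conditions, we used that $\E|\mathcal I|=O(n\sqrt\beta)$ and $n\sqrt\beta\ge\sqrt n$.

If $T\in\mathcal T_n$, all examples in $\{m\le-t_1\}$ are misclassified and none in $\{m\ge t_1\}$ are.
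On $\mathcal G$, both $\bar L$ and $1-\bar L$ are therefore at least $2a_0-\eta\ge a_0$.
By~\eqref{eq:e} for small $c$ and monotonicity for larger $c$, there is a $c_0>0$ such that $e(a,c)\ge c_0\sqrt c$ for all $a\in[a_0,1-a_0]$ and $c\le\log2$.
Furthermore, the Cauchy--Schwarz inequality gives $\frac1n\sum_{i\in\mathcal I}\sqrt{I_i}\le(|\mathcal I|/n)^{1/2}\bar I^{1/2}$.
Thus, by symmetry and~\eqref{eq:band},
\[
\KLb\ge c_0\E\big[\bar I^{1/2}\ind_{\mathcal G}\big]\ge\frac{c_0}{(A'\sqrt\beta)^{1/2}}\Big(\E\big[\sqrt{I_1}\,\ind\{1\in\mathcal I\}\big]-\Prob(\mathcal G^c)\Big)=\Omega(\beta^{3/4}).
\]
By Lemma~\ref{lem:e} and Jensen's inequality, $\KLb\le e(\hat L,B)\le\sqrt{2B}$.

It remains to consider the linear bound.
Its constraint implies that $\gamma_1(\gamma_2-1)\ge e^{\gamma_1}-1-\gamma_1\ge\gamma_1^2/2$.
The bound is therefore at least $\inf_{\gamma_1>0}(\gamma_1\hat L/2+B/\gamma_1)=(2\hat LB)^{1/2}$.
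Since $\hat L\ge a_0\Prob(\mathcal G)$, this is $\Omega(\beta^{3/4})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:row}]
Let $L_i=\E[\lambda_{i,1-S_i}\mid\Zt]$.
Given $\Zt$, the bit $\lambda_{i,S_i}$ has mean $\hat L_i$ under the joint law of $(\lambda_i,S_i)$, and mean $(\hat L_i+L_i)/2$ under the product of the marginals.
By data processing, $d(\hat L_i\,\|\,(\hat L_i+L_i)/2)\le I_i$.
Hence, $L_i-\hat L_i\le e(\hat L_i,I_i)$, and averaging gives $\gen\le\Row$.
The inequalities $\Row\le\Sq$ and $\Row\le\KLb$ follow from Lemma~\ref{lem:e}.

Now, let the learner be regular, and let $W=2(\hat L_1(1-\hat L_1))^{1/2}\le1$.
By~\eqref{eq:e} and $B=o(\beta)$, we have $\Row=\E[W\sqrt{2I_1}]+o(\beta)$.
The replacement of Step~1 changes $W$ by at most $2\sqrt\eta$, so we may make it here as well.
Since $\hat L_1=(p+p')/2$ is symmetric in the two examples, \eqref{eq:separate} gives
\[
\Row=2\E[WJ]+o(\beta).
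\]
For $\D$-almost every $z'$, we have $m(z')\ne0$, so that eventually $|m(z')|\ge w$.
If $m(z')>0$, then $p'=0$ and $W=\omega_+(p):=\sqrt{p(2-p)}$.
If $m(z')<0$, then $p'=1$ and $W=\omega_-(p):=\sqrt{1-p^2}=\omega_+(1-p)$.
The measure $d\phi=dp/(2\sqrt{p(1-p)})$ is invariant under $p\mapsto1-p$.
Substituting $p=s^2$, we find that
\[
\int_0^1\omega_\pm\,d\phi=\frac12\int_0^1\sqrt{\frac{1+p}p}\,dp=\int_0^1\sqrt{1+s^2}\,ds=\frac{\mathsf P}2 .
\]
By~\eqref{eq:pointwise} and dominated convergence, as in Step~5, we get $\E[WJ]/\beta\to\frac{\mathsf P}2\avg{|\Delta|}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:plugin}]
Consider the event that $S_1=0$ in the first run, that $S_1=1$ in all other runs, and that the first two runs have different losses at $Z$.
On this event, the two empirical conditional laws of $\lambda_1$ differ, so $\hat I_1>0$.
Since there are finitely many empirical distributions, $\hat I_1$ is then at least a positive constant that depends only on $N$.
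Given $\Zt$, the event has probability
\[
2^{-N}\big(p(1-q)+(1-p)q\big)\ge2^{-N}q(1-q).
\]
It thus suffices to show that $\E[q(1-q)]=\Omega(\sqrt\beta)$, and for this we may make the replacement of Step~1.
Since $F(t)(1-F(t))=\Prob(\tau'<t\le\tau\mid V)$, we have
\[
\E_V\Big[\int F(1-F)\,dt\Big]=\frac12\E|\tau-\tau'| .
\]
By~\eqref{eq:tau}, $\liminf_n\E|\tau-\tau'|/\sqrt\beta>0$ for almost every $(u,z')$ with $\Delta(u,z')\ne0$.
These pairs have positive $\nu\otimes\D$-measure.
Integrating as in~\eqref{eq:integral} and applying Fatou's lemma completes the proof.
\end{proof}

\end{document}
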